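# Sharp Worst-Case Convergence Exponents of the Diagonal Similarity Algorithm for Weakly Irreducible Nonnegative Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Lyu proved an explicit linear rate for a diagonal similarity algorithm that computes the $H$-spectral radius of index-cyclic symmetric positive tensors. We prove an explicit rate for all weakly irreducible nonnegative tensors and show that its exponent is optimal. Fix a set $P$ of off-diagonal positions whose directed graph is strongly connected. Consider the nonnegative tensors whose entries on $P$ are, after some diagonal similarity, at least $\delta$ times the initial maximal row sum; the other entries are unrestricted. For small $\delta$, the worst-case number of iterations needed to reduce the row-sum gap by a factor $\varepsilon\le 1/2$ is $\Theta(\delta^{-\kappa(P)}\log(1/\varepsilon))$, where $\kappa(P)$ is given by an explicit formula and the constants depend only on $P$. A fixed shift attains this order, and no sequence of nonnegative shifts improves it. In order $m$ and dimension $n$, the largest value of $\kappa(P)$ is $1+(m-1)+\dots+(m-1)^{n-2}$. For index-cyclic patterns it is $n-1$, whereas the earlier bound has exponent $n$.

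**Keywords:** nonnegative tensor; $H$-spectral radius; diagonal similarity; linear convergence; weak irreducibility; shift parameter

## 1. Introduction

The Perron–Frobenius theory of nonnegative matrices extends to nonnegative tensors, and so do its basic iterative methods. Let $\mathcal A=(a_{i_1\dots i_m})$ be a real tensor of order $m$ and dimension $n$. Following Qi [1] and Lim [2], a real number $\lambda$ is an $H$-eigenvalue of $\mathcal A$ if some real $x\ne0$ satisfies
$$\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad 1\le i\le n .$$
For nonnegative $\mathcal A$, the largest modulus of an $H$-eigenvalue is the $H$-spectral radius $\rho(\mathcal A)$.

In 2009, Ng, Qi and Zhou [3] extended the power method to this problem (the NQZ algorithm). In 2010, Liu, Zhou and Ibrahim [4] added a diagonal shift, and in 2011, Yang, Yang and Li [5] studied a version based on diagonal transformations. Explicit linear rates were then found for essentially positive [6], weakly positive [7] and generalized weakly positive tensors [8].

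R-linear convergence is known more widely. Friedland, Gaubert and Han [9] proved it for weakly primitive tensors, with an asymptotic rate expressed through the derivative at the eigenvector. Hu, Huang and Qi [10] proved a global version for the shifted method on weakly irreducible tensors, and Lins [11] covered reducible tensors with a positive eigenvector. In 2025 and 2026, Lv and Chen [12,13] used directed hypergraphs to study R-linear convergence and sufficient conditions for linear convergence. For primitive matrices, Coles and Pavlov [14] recently bounded the spectral gap in terms of the smallest nonzero entry and graph parameters.

In 2026, Wang and Lyu [15] introduced index-cyclic symmetric positive tensors. Let $R$ be the largest row sum of such a tensor, and let $\delta R$ be its smallest entry on an index-cyclic chain. Their main theorem states that each step of the diagonal similarity algorithm, run with tolerance $\varepsilon_0$, multiplies the gap between the extreme row sums by at most
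$$\alpha=1-\frac{\min\{\delta^n,\varepsilon_0/R\}}{4(m-1)}. \tag{1}$$
They also asked how the shift should be chosen.

To our knowledge, none of these works determines the optimal dependence of the rate on the entries of a tensor. We determine it for every strongly connected set $P$ of positions, when the entries on $P$ are bounded below up to diagonal similarity and the other entries are arbitrary nonnegative numbers. The results are as follows.

- Over $s$ steps, the guaranteed relative decrease of the gap has order $\delta^{\kappa_s(P)}$ for an explicit exponent $\kappa_s(P)$, which is optimal (Theorems 3 and 4). The case $s=1$ identifies exactly the sets $P$ for which a one-step estimate like (1) exists.
- The worst-case iteration count has order $\delta^{-\kappa(P)}\log(1/\varepsilon)$, where $\kappa=\kappa_{n-1}$. The shift $R/2$ attains this order, and adaptive nonnegative shifts cannot improve it (Corollary 1).
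- The largest exponent is $1+(m-1)+\dots+(m-1)^{n-2}$ in general and $n-1$ in the index-cyclic case (Theorem 5). In the latter case we also double the one-step decrease $1-\alpha$ in (1) (Corollary 2).

Sharpness refers to the exponent of $\delta$ for fixed $m$ and $n$. We do not optimize the constants.

Section 2 fixes notation and recalls the results we use. Section 3 defines the exponents and proves the upper and lower bounds. Section 4 gives extremal examples, and Section 5 lists remaining questions.

## 2. Related Definitions and Preliminary Results

Throughout, $m,n\ge2$, $p=m-1$ and $\langle n\rangle=\{1,\dots,n\}$. The set of nonnegative tensors of order $m$ and dimension $n$ is $\mathbb R_+^{[m,n]}$, the identity tensor is $\mathcal I$, and the all-ones vector is $\mathbf 1$.

A *position* is a tuple $e=(i;j_1,\dots,j_p)$ of indices. Its *head* is $h(e)=i$, its *trailing indices* are $j_1,\dots,j_p$, and the corresponding entry of $\mathcal A$ is $a_e$. It is *diagonal* if all its indices agree. For $y\in\mathbb R^n$ with $y>0$, and for $z\in\mathbb R^n$, put
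$$y^e=(y_{j_1}\cdots y_{j_p})^{1/p},\qquad z(e)=\frac{z_{j_1}+\dots+z_{j_p}}p .$$
The $i$th row sum of $\mathcal A$ is $\sum_{h(e)=i}a_e$. We write $R$ for the largest row sum and $a_*$ for the smallest diagonal entry.

**Definition 1.** A *pattern* is a set $P$ of off-diagonal positions. Its directed graph $\Gamma(P)$ on $\langle n\rangle$ has an arc $i\to j$, $j\neq i$, whenever $j$ is a trailing index of some $e\in P$ with head $i$. We call $P$ *connected* if $\Gamma(P)$ is strongly connected. A nonnegative tensor is *weakly irreducible* [9,10] if the positions of its positive off-diagonal entries form a connected pattern.

In 2013, Shao [16] studied diagonal similarity of tensors. We write it in the following form.

**Definition 2.** For $y>0$, let $\mathcal A[y]$ be the tensor with entries $a_ey^e/y_{h(e)}$.

Thus $\mathcal A[y]=D^{-(m-1)}\cdot\mathcal A\cdot D$ with $D=\operatorname{diag}(y_i^{1/p})$. The diagonal entries are unchanged, multiplying $y$ by a scalar has no effect, and $\mathcal A[y][y']=\mathcal A[yy']$ for the componentwise product $yy'$.

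With $u_i=x_i^{p}$, the Perron–Frobenius theorem takes the following form.

**Theorem 1** ([9]; see also [10])**.** *If $\mathcal A\in\mathbb R_+^{[m,n]}$ is weakly irreducible, there is $u>0$ such that all row sums of $\mathcal A[u]$ equal $\rho(\mathcal A)$.*

We restate the class of Wang and Lyu in the form used in their proofs.

**Definition 3** ([15])**.** A *chain* of length $r\ge2$ is a list of positions $e_1,\dots,e_r$ with distinct heads $i_1,\dots,i_r$ such that

1. $i_{t+1}$ is a trailing index of $e_t$, where $i_{r+1}=i_1$;
2. each $i_t$ occurs exactly $p$ times among the $rp$ trailing indices.

A connected pattern $P$ is *index-cyclic* if it is a union of chains and there is an index $i_0$ such that $i\to i_0$ is an arc of $\Gamma(P)$ for all $i\ne i_0$. A nonnegative tensor is *index-cyclic symmetric positive* if the union of its chains of positive entries is such a pattern. The smallest entry on these chains is denoted by $\underline a$.

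**Theorem 2** ([15, Theorem 5])**.** *Let $\mathcal A$ be index-cyclic symmetric positive, let $\delta=\underline a/R$, and let $\varepsilon_0>0$. Run Algorithm 1 below with a constant shift satisfying $\varepsilon_0-a_*<\gamma\le(\bar r^{(0)}+\underline r^{(0)})/2$. Then $\Delta_{k+1}\le\alpha\Delta_k$ for all $k$, with $\alpha$ as in (1).*

Theorem 2 is quoted only for comparison.

## 3. Algorithm and Its Convergence

We begin with a class of tensors and the exponents attached to it.

**Definition 4.** Let $P$ be a connected pattern and $0<\delta<1$. The class $\mathcal T(P,\delta)$ consists of the nonzero $\mathcal A\in\mathbb R_+^{[m,n]}$ for which some $y>0$ satisfies
$$\mathcal A[y]_e\ge\delta R\qquad\text{for all } e\in P .$$
Here $R$ is the largest row sum of $\mathcal A$ itself.

Every member is weakly irreducible. Conversely, every weakly irreducible tensor lies in such a class with $y=\mathbf 1$. As in Theorem 2, the entries outside $P$ may be arbitrarily small. Allowing a general $y$ weakens the hypothesis and makes the class invariant under the algorithm.

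**Definition 5.** For $z\in\mathbb R^n$, the *cost* of a position $e$ is
$$c_e(z)=1+z_{h(e)}-z(e).$$
Put $Z(P)=\{z: c_e(z)\ge0\text{ for all }e\in P\}$.

A *path* of length $\ell\ge0$ consists of distinct indices $v_0,\dots,v_\ell$ and positions $e_0,\dots,e_{\ell-1}\in P$, where $e_t$ has head $v_t$ and has $v_{t+1}$ as a trailing index. Its cost is $\sum_tc_{e_t}(z)$. Let $d_{z,s}(i,v)$ be the least cost of a path from $i$ to $v$ of length at most $s$, or $\infty$ if there is none. For $s\ge1$ define
$$\kappa_s(P)=\max_{z\in Z(P)}\ \max_{i,j\in\langle n\rangle}\ \min_{v\in\langle n\rangle}\ \max\{d_{z,s}(i,v),\,d_{z,s}(j,v)\}, \tag{2}$$
and put $\kappa(P)=\kappa_{n-1}(P)$.

For $z\in Z(P)$, allowing repeated indices in paths does not change $d_{z,s}$, because costs are nonnegative. The inequalities defining $Z(P)$ are sub-eigenvector inequalities for the tropical tensor eigenproblem studied by Friedland and Gaubert [17]. Measuring small transition weights by their exponents is familiar from Freidlin–Wentzell theory [18].

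**Remark 1.** Taking $z=0$ gives $\kappa_s(P)\ge1$. The exponent $\kappa_s(P)$ is finite exactly when any two indices can reach a common index in at most $s$ steps of $\Gamma(P)$. Costs are unchanged when a constant is added to $z$, so Lemma 2 below shows that the maximum in (2) is attained.

A finite $\kappa_s(P)$ is the largest value of finitely many linear programs. For $i,j\in\langle n\rangle$ and $S\subseteq\langle n\rangle$, maximize $t$ over $z\in Z(P)$, subject to the condition that all paths of length at most $s$ from $i$ to $\langle n\rangle\setminus S$ and from $j$ to $S$ cost at least $t$.

The algorithm is that of [15], except that the shift may vary. We analyze the whole sequence and omit the stopping test.

> **Algorithm 1: Diagonal similarity algorithm**
>
> **Step 0.** Given a weakly irreducible $\mathcal A\in\mathbb R_+^{[m,n]}$, set $\mathcal A^{(0)}=\mathcal A$ and $k=0$.
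>
> **Step 1.** Compute the vector $r^{(k)}$ of row sums of $\mathcal A^{(k)}$, its largest entry $\bar r^{(k)}$, its smallest entry $\underline r^{(k)}$, and the gap $\Delta_k=\bar r^{(k)}-\underline r^{(k)}$.
>
> **Step 2.** Choose $\gamma_k\ge-a_*$. Set $\sigma^{(k)}=r^{(k)}+\gamma_k\mathbf 1$ and $\mathcal A^{(k+1)}=\mathcal A^{(k)}[\sigma^{(k)}]$. Increase $k$ by one and return to Step 1.

Each row has a positive off-diagonal entry, so $\sigma^{(k)}>0$. Moreover, $\mathcal A^{(k)}=\mathcal A[y^{(k)}]$, where
$$y^{(0)}=\mathbf 1,\qquad y_i^{(k+1)}=y_i^{(k)}\sigma_i^{(k)}=\sum_{h(e)=i}a_e\,(y^{(k)})^e+\gamma_ky_i^{(k)}. \tag{3}$$
This is the shifted NQZ iteration in the variables $y_i=x_i^p$, so our results also apply to that method.

The first lemma collects standard facts.

**Lemma 1.** *In Algorithm 1,*
$$\underline r^{(k)}\le\underline r^{(k+1)}\le\rho(\mathcal A)\le\bar r^{(k+1)}\le\bar r^{(k)}.$$
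*If $u$ is any vector as in Theorem 1, then*
$$\frac{u}{\max u}\le\frac{y^{(k)}}{\prod_{t<k}(\rho(\mathcal A)+\gamma_t)}\le\frac u{\min u}. \tag{4}$$

**Proof.** Write $\sigma=\sigma^{(k)}$, and let $\tilde a_e\ge0$ be the entries of $\mathcal A^{(k)}+\gamma_k\mathcal I$. Then
$$r_i^{(k+1)}+\gamma_k=\sum_{h(e)=i}\frac{\tilde a_e}{\sigma_i}\,\sigma^e,\qquad \sum_{h(e)=i}\frac{\tilde a_e}{\sigma_i}=1. \tag{5}$$
Each $\sigma^e$ lies between $\min\sigma$ and $\max\sigma$, which gives the monotonicity.

Since $\mathcal A[y]=\mathcal A[u][y/u]$, the row sum of $\mathcal A[y]$ is at most $\rho(\mathcal A)$ where $y/u$ is largest, and at least $\rho(\mathcal A)$ where $y/u$ is smallest.

Finally, the map in (3) is order preserving and homogeneous of degree one, and it sends $u$ to $(\rho(\mathcal A)+\gamma_k)u$. Hence (4) follows by induction. $\square$

From now on put
$$G=1+p+\dots+p^{n-2}.$$

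**Lemma 2.** *Let $P$ be connected, and let $z\in Z(P)$ have the ordered entries $0=z_{(0)}\le\dots\le z_{(n-1)}$. Then $z_{(t)}\le p+\dots+p^t$ for $1\le t\le n-1$. Every path that ends at an index where $z$ is largest costs at most $G$.*

**Proof.** Let $t\le n-2$. Some arc $i\to j$ leaves the set of the first $t+1$ indices in this ordering. If $e\in P$ gives that arc, then $z_j/p\le z(e)\le1+z_i$. Hence $z_{(t+1)}\le p(1+z_{(t)})$, which proves the first assertion.

Now let $v_0,\dots,v_\ell$ be a path with $z_{v_\ell}=\max z$. Its cost is at most
$$\sum_{t<\ell}\Big(1+z_{v_t}-\frac{z_{v_{t+1}}}p\Big)=\sum_{t<\ell}\Big(1+\Big(1-\frac1p\Big)z_{v_t}\Big)+\frac{z_{v_0}-z_{v_\ell}}p .$$
The last term is nonpositive, and $v_0,\dots,v_{\ell-1}$ are distinct indices different from $v_\ell$. Since $(1-1/p)(p+\dots+p^t)=p^t-1$, the cost is at most
$$\sum_{t=0}^{n-2}\Big(1+\Big(1-\frac1p\Big)z_{(t)}\Big)\le\sum_{t=0}^{n-2}p^t=G.\qquad\square$$

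The next lemma replaces [15, Lemma 2]. That lemma bounds each entry separately, whereas this one records which entries can be small at the same time.

**Lemma 3.** *Let $\mathcal A\in\mathcal T(P,\delta)$. For every $k$ there is $z\in Z(P)$ such that $a_e^{(k)}\ge R\,\delta^{c_e(z)}$ for all $e\in P$.*

**Proof.** Take $y$ from Definition 4, and define $z$ by $y_i^{(k)}/y_i=\delta^{-z_i}$. Since $\mathcal A^{(k)}=\mathcal A[y][y^{(k)}/y]$, we have
$$a_e^{(k)}\ge\delta R\,\delta^{z_{h(e)}-z(e)}=R\,\delta^{c_e(z)},\qquad e\in P .$$
Lemma 1 gives $a_e^{(k)}\le R$, so $c_e(z)\ge0$. $\square$

**Lemma 4.** *Let the shift be a constant $\gamma$ with $b:=a_*+\gamma>0$. Suppose that $0<L\le\sigma_j^{(k)}\le U$ for all $j$. Then*
$$U-\sigma_i^{(k+1)}\ge\lambda\,(U-\sigma_v^{(k)}),\qquad \sigma_i^{(k+1)}-L\ge\lambda\,(\sigma_v^{(k)}-L) \tag{6}$$
*in each of the following cases:*

1. *$v=i$ and $\lambda=b/U$;*
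2. *$v$ is a trailing index of an off-diagonal position $e$ with head $i$, and $\lambda=\min\{a_e^{(k)}/p,\,b\}/U$.*

**Proof.** Write $\sigma=\sigma^{(k)}$. By (5),
$$U-\sigma_i^{(k+1)}=\sum_{h(f)=i}\frac{\tilde a_f}{\sigma_i}(U-\sigma^f),\qquad \sigma_i^{(k+1)}-L=\sum_{h(f)=i}\frac{\tilde a_f}{\sigma_i}(\sigma^f-L),$$
and all terms are nonnegative. Keeping only the diagonal term proves case 1.

In case 2, the arithmetic–geometric mean inequality gives $U-\sigma^e\ge(U-\sigma_v)/p$. This proves the first inequality in (6). For the second,
$$\sigma^e-L\ge L\big((\sigma_v/L)^{1/p}-1\big)\ge\frac Lp\log\frac{\sigma_v}L\ge\frac Lp\cdot\frac{\sigma_v-L}U .$$
Keep both the term $f=e$ and the diagonal term, and use $0\le(\sigma_v-L)/U\le1$. This gives
$$\sigma_i^{(k+1)}-L\ge\Big[\frac{a_e^{(k)}}p\cdot\frac L{\sigma_i}+b\Big(1-\frac L{\sigma_i}\Big)\Big]\frac{\sigma_v-L}U .$$
The bracket is a convex combination of $a_e^{(k)}/p$ and $b$. $\square$

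**Remark 2.** The corresponding lower estimate in the proof of [15, Theorem 5] uses $L^{1-1/p}(x^{1/p}-L^{1/p})\ge(x-L)/p$. For $p>1$ and $x>L$, concavity gives the opposite inequality. The diagonal term in Lemma 4 compensates for this loss, and Corollary 2 confirms the conclusion of that theorem.

We now prove the upper bound. Comparing two rows through a common index is the classical argument behind ergodicity coefficients of stochastic matrices [19].

**Theorem 3.** *Let $\mathcal A\in\mathcal T(P,\delta)$ and $\kappa_s(P)<\infty$. Run Algorithm 1 with a constant shift $\gamma>-a_*$, and put*
$$q=\frac{\min\{R/p,\ a_*+\gamma\}}{R+\gamma},\qquad \theta_k=\frac{\underline r^{(k)}+\gamma}{\bar r^{(k)}+\gamma}\ge\theta_0>0 .$$
*Then, for all $k\ge0$,*
$$\Delta_{k+s}\le\Big(1-q^s\,\theta_k^{\,s(s-1)/2}\,\delta^{\kappa_s(P)}\Big)\Delta_k . \tag{7}$$
*If $\kappa_1(P)<\infty$, then moreover*
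$$\Delta_{k+1}\le\Big(1-\frac{\min\{R\delta^{\kappa_1(P)}/p,\ a_*+\gamma\}}{R+\gamma}\Big)\Delta_k . \tag{8}$$
*In particular, for every connected $P$, the shift $\gamma=R/2$ gives*
$$\Delta_{k+n-1}\le\big(1-c_0\,\delta^{\kappa(P)}\big)\Delta_k,\qquad c_0=p^{-(n-1)}3^{-n(n-1)/2}. \tag{9}$$

**Proof.** Fix $k$, and put $L=\min\sigma^{(k)}$ and $U=\max\sigma^{(k)}\le R+\gamma$. By Lemma 1, all later vectors $\sigma^{(k+t)}$ have entries in $[L,U]$. Each step therefore multiplies every tensor entry by at least $L/U=\theta_k$. With $z$ from Lemma 3,
$$a_e^{(k+t)}\ge\theta_k^{\,t}R\,\delta^{c_e(z)},\qquad e\in P,\quad t\ge0 .$$
Apply Lemma 4 to the step from $k+t$ to $k+t+1$. It shows that (6) holds with $\lambda=q\theta_k^{\,t}$ for a stay ($v=i$), and with $\lambda=q\theta_k^{\,t}\delta^{c_e(z)}$ for a move along $e\in P$.

Let $i$ and $j$ be indices where $\sigma^{(k+s)}$ is largest and smallest, respectively. By (2), some index $v$ is reached from both by paths of length at most $s$ and cost at most $\kappa_s(P)$. Pad both paths with stays to length $s$. Apply (6) along them, going backward in time from $k+s$ to $k$. With $\Lambda=q^s\theta_k^{s(s-1)/2}\delta^{\kappa_s(P)}$, we obtain
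$$U-\sigma_i^{(k+s)}\ge\Lambda\,(U-\sigma_v^{(k)}),\qquad \sigma_j^{(k+s)}-L\ge\Lambda\,(\sigma_v^{(k)}-L).$$
Their sum is $\Delta_k-\Delta_{k+s}\ge\Lambda\Delta_k$, which is (7).

For $s=1$, Lemma 4 gives the same two inequalities with $\Lambda=\min\{R\delta^{\kappa_1(P)}/p,\,a_*+\gamma\}/(R+\gamma)$. This proves (8).

If $\gamma=R/2$, then $q\ge1/(3p)$ and $\theta_k\ge1/3$. Taking $s=n-1$ in (7) gives (9). $\square$

The next theorem shows that these exponents cannot be lowered for any connected pattern. Its second part shows that the slow behavior can persist through the whole run, whatever nonnegative shifts are used.

**Theorem 4.** *Let $P$ be connected, $\eta=1/(192|P|)$, $0<\delta<\eta$, and $\xi=\delta/\eta$.*

*(i) For each $s\ge1$ there is $\mathcal A\in\mathcal T(P,\delta)$ with $\Delta_0>0$ such that, for all shifts $\gamma_k\ge0$,*
$$\Delta_s\ge\big(1-C\xi^{\kappa_s(P)}\big)\Delta_0 .$$
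*Here $C$ depends only on $s$, and $\xi^\infty=0$.*

*(ii) There is $\mathcal A\in\mathcal T(P,\delta)$ with $\Delta_0>0$ such that, for all shifts $\gamma_k\ge0$ and all $k\ge0$,*
$$\Delta_k\ge\big(1-\tfrac18\xi^{\kappa(P)}\big)^k\Delta_0 . \tag{10}$$
*For $n\ge3$ this tensor has $a_*=0$, so (10) covers every choice of shifts in Algorithm 1.*

**Proof.** In part (ii), set $s=n-1$. In both parts, choose $z,i,j$ attaining (2). Write $M=\kappa_s(P)\geq 1$, $c_e=c_e(z)$ and $d=d_{z,s}$. Thus
$$\max\{d(i,v),d(j,v)\}\ge M\qquad\text{for all }v. \tag{11}$$
In particular, $d(i,j)\ge M$ and $d(j,i)\ge M$.

Let $\mathcal B$ have the entry $\eta\xi^{c_e}$ at each $e\in P$ and zeros elsewhere. Its row sums are at most $1/192$. For $y_v=\xi^{z_v}$, we have $\mathcal B[y]_e=\eta\xi=\delta$ on $P$. Hence every $\mathcal A\ge\mathcal B$ with $R=1$ belongs to $\mathcal T(P,\delta)$.

Both tensors below have row sums in $[1/2,1]$, and Lemma 1 keeps the row sums in this interval. With $\sigma=\sigma^{(k)}$ and $\tau_k=1/(1+\gamma_k)\le1$, we then have
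$$r_v^{(k+1)}-r_v^{(k)}=\sum_{h(e)=v}a_e^{(k)}\,\frac{\sigma^e-\sigma_v}{\sigma_v},\qquad \tau_k\le\frac1{\sigma_v}\le2\tau_k . \tag{12}$$
The number $\sigma^e-\sigma_v$ lies between the smallest and largest of the differences $r_w^{(k)}-r_v^{(k)}$, where $w$ ranges over the trailing indices of $e$.

**(i)** Let $S=\{v:d(i,v)<M\}$, so that $i\in S$ and $j\notin S$. Add diagonal entries to $\mathcal B$ so that the row sums become $1$ on $S$ and $1/2$ on its complement $S^c$. Then $\Delta_0=1/2$. Since $\max\sigma^{(k)}\le2\min\sigma^{(k)}$, we have $a_e^{(k)}\le2^k\eta\xi^{c_e}$ for $e\in P$.

Put $f_k(v)=1-r_v^{(k)}\ge0$. The diagonal term in (12) vanishes, so
$$f_{k+1}(v)\le f_k(v)+2^{k+1}\eta\sum_{e\in P,\ h(e)=v}\xi^{c_e}\max_{w\text{ trailing in }e}f_k(w).$$
Write $d_{z,k}(v,T)=\min_{w\in T}d_{z,k}(v,w)$ for a set $T$. Induction gives
$$f_k(v)\le C_k\,\xi^{d_{z,k}(v,S^c)},\qquad C_0=\tfrac12,\quad C_{k+1}=(1+2^k)C_k .$$
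The same argument gives $r_v^{(k)}-\frac12\le C_k\xi^{d_{z,k}(v,S)}$.

Now $d(i,S^c)\ge M$ by the definition of $S$, and $d(j,S)\ge M$ by (11). Therefore
$$\Delta_s\ge r_i^{(s)}-r_j^{(s)}\ge(1-4C_s\xi^M)\Delta_0 .$$

**(ii)** We divide the proof into three steps.

*Step 1: two groups of indices.* Put $g(v)=i$ if $d(i,v)\le d(j,v)$, and $g(v)=j$ otherwise. Then $g(i)=i$ and $g(j)=j$. Define
$$\varphi(v)=\min\{M,d(i,v),d(j,v)\},\qquad \omega_v=\xi^{M-\varphi(v)} .$$
Thus $\xi^M=\omega_i=\omega_j\le\omega_v\le1$. If $e\in P$ has head $v$ and trailing index $w$, then
$$\xi^{c_e}\omega_w\le\omega_v,\qquad\text{and}\qquad \xi^{c_e}\le\omega_v\ \text{ whenever } g(w)\ne g(v). \tag{13}$$
The first inequality follows from $\varphi(w)\le\varphi(v)+c_e$. If $g(w)\ne g(v)$, then (11) gives
$$d(g(v),v)+c_e\ge d(g(v),w)=\max\{d(i,w),d(j,w)\}\ge M .$$
Hence $\varphi(v)+c_e\ge M$, which is the second inequality.

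*Step 2: the tensor and its scalings.* Let $\zeta=c_0\delta^M/(4n)$. For each $v$, add an amount $\mu_v$ to the entry of $\mathcal B$ at $(v;g(v),\dots,g(v))$. Choose it so that row $v$ sums to $1$ if $g(v)=i$, and to $1-\zeta$ if $g(v)=j$. Call the result $\mathcal A$. Then $\mu_v\ge1/2$ and $\Delta_0=\zeta$. The diagonal entry at every $v\notin\{i,j\}$ is zero.

First run the algorithm with the constant shift $1/2$. Then $\min\sigma^{(t)}\ge1$, and (3) and (9) give
$$\log\frac{\max y^{(k)}}{\min y^{(k)}}\le\sum_{t\ge0}\Delta_t\le\frac{(n-1)\zeta}{c_0\delta^M}\le\frac14 .$$
Since $\Delta_k\to0$, a limit point $u$ of $y^{(k)}/\max y^{(k)}$ is a vector as in Theorem 1, and $\max u/\min u\le e^{1/4}$.

Now take arbitrary shifts $\gamma_k\ge0$. By (4), $\max y^{(k)}/\min y^{(k)}\le e^{1/2}<2$. Consequently, all the scaling factors $(y^{(k)})^e/y^{(k)}_{h(e)}$ lie in $[1/2,2]$.

Separating the added amount $\mu_v$ from the entries of $\mathcal B$ in (12), we obtain
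$$r_v^{(k+1)}-r_v^{(k)}=\beta_v\big(r_{g(v)}^{(k)}-r_v^{(k)}\big)+E_v, \tag{14}$$
where
$$\frac{\tau_k}4\le\beta_v\le1,\qquad |E_v|\le4\eta\tau_k\sum_{e\in P,\ h(e)=v}\xi^{c_e}\max_{w\text{ trailing in }e}\big|r_w^{(k)}-r_v^{(k)}\big| .$$
The bound $\beta_v\le1$ holds because the scaled amount $\mu_v$ is at most $r_v^{(k)}\le\sigma_v^{(k)}$.

*Step 3: an invariant cone.* Put $X_k=r_i^{(k)}-r_j^{(k)}$. We prove by induction that
$$X_k>0,\qquad \big|r_v^{(k)}-r_{g(v)}^{(k)}\big|\le\omega_vX_k\quad\text{for all }v. \tag{15}$$
This holds for $k=0$, since $X_0=\zeta$ and the differences on the left vanish.

Assume (15) for $k$. Then $|r_w^{(k)}-r_v^{(k)}|$ is at most $(\omega_w+\omega_v)X_k$ if $g(w)=g(v)$, and at most $(\omega_w+\omega_v+1)X_k$ otherwise. By (13), each summand in the bound for $E_v$ is at most $3\omega_vX_k$. Hence
$$|E_v|\le12\eta|P|\,\tau_k\omega_vX_k=\frac{\tau_k}{16}\,\omega_vX_k .$$
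For $v=i$ and $v=j$, the first term on the right of (14) vanishes. Therefore
$$X_{k+1}=X_k+E_i-E_j\ge\Big(1-\frac{\tau_k}8\xi^M\Big)X_k\ge\Big(1-\frac{\tau_k}8\Big)X_k>0. \tag{16}$$
For any $v$, equation (14) and $\omega_{g(v)}\le\omega_v$ give
$$\big|r_v^{(k+1)}-r_{g(v)}^{(k+1)}\big|\le(1-\beta_v)\omega_vX_k+|E_v|+|E_{g(v)}|\le\Big(1-\frac{\tau_k}8\Big)\omega_vX_k\le\omega_vX_{k+1}.$$
This completes the induction. Since $\Delta_k\ge X_k$, $X_0=\Delta_0$ and $\tau_k\le1$, inequality (16) implies (10). $\square$

**Corollary 1.** *Fix a connected pattern $P$, and let $0<\delta<\eta$ and $0<\varepsilon\le1/2$. Over $\mathcal T(P,\delta)$, the worst-case number of iterations needed to reach $\Delta_k\le\varepsilon\Delta_0$ is*
$$\Theta\big(\delta^{-\kappa(P)}\log(1/\varepsilon)\big),$$
*with constants depending only on $P$. This holds both for the constant shift $R/2$ and for the best sequence of nonnegative shifts chosen separately for each tensor.*

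**Proof.** By (9), $(n-1)\lceil c_0^{-1}\delta^{-\kappa(P)}\log(1/\varepsilon)\rceil$ iterations suffice with the shift $R/2$. We have $-\log(1-x)\le2x$ for $0\le x\le1/8$. Hence the tensor in (10) needs at least $4(\eta/\delta)^{\kappa(P)}\log(1/\varepsilon)$ iterations, whatever nonnegative shifts are used. $\square$

**Remark 3.** Let $\delta<\eta$ and $\gamma=R/2$. By (8) and Theorem 4(i), an estimate $\Delta_{k+1}\le\alpha\Delta_k$ with some $\alpha<1$ holds throughout $\mathcal T(P,\delta)$ if and only if $\kappa_1(P)<\infty$. This means that any two distinct indices are joined by an arc or have a common out-neighbor. For example, the directed triangle satisfies this condition, although it has no index $i_0$ as in Definition 3. The directed cycle of length four does not satisfy it.

We next evaluate the exponent on several families of patterns.

**Theorem 5.** *Let $P$ be a connected pattern.*

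*(i) We have $\kappa(P)\le G$. For all $m,n\ge2$, some pattern attains this bound.*

*(ii) If $P$ is index-cyclic, then $\kappa_1(P)\le n$ and $\kappa(P)\le n-1$. For all $m,n\ge2$, some index-cyclic pattern has $\kappa(P)=n-1$.*

*(iii) If $P$ is invariant under permutations of the $m$ indices and $\Gamma(P)$ has diameter $D$, then $\kappa(P)\le\kappa_D(P)\le mD/2$.*

*(iv) Suppose that every position in $P$ has the form $(i;j,\dots,j)$, as is always the case for $m=2$. Then, with distances taken in $\Gamma(P)$,*
$$\kappa(P)=\tfrac12\max_{i,j}\big(\operatorname{dist}(i,j)+\operatorname{dist}(j,i)\big).$$

**Proof.** Fix $z\in Z(P)$. For $n=2$, the equalities in (i) and (ii) follow from the upper bounds and $\kappa(P)\ge1$. For $n\ge3$, they are established in Examples 1 and 2.

(i) In (2), take $v$ to be an index where $z$ is largest, and apply Lemma 2.

(ii) By condition 2 of Definition 3, the costs on a chain of length $r$ sum to $r$. Every position in $P$ therefore costs at most $n$. Choosing $v=i_0$ gives $\kappa_1(P)\le n$.

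If $P$ contains no chain of length $n$, the same choice gives the bound $n-1$. Otherwise, remove a most expensive position from a chain of length $n$. Its cost is at least $1$. The remaining positions form a path through all indices with cost at most $n-1$, and we take $v$ to be its last index.

(iii) The $m$ cyclic rotations of a position in $P$ belong to $P$, and their costs sum to $m$. Each arc and its reverse can thus be traversed at a combined cost of at most $m$. Hence $d_{z,D}(i,j)+d_{z,D}(j,i)\le mD$, and one of the choices $v=i$ and $v=j$ gives the bound.

(iv) Here the costs telescope along paths, so
$$d_{z,n-1}(i,v)=\operatorname{dist}(i,v)+z_i-z_v .$$
Choosing $v\in\{i,j\}$ proves the upper bound.

For the lower bound, fix $i,j$, and put $x=\operatorname{dist}(j,i)/2$ and $x'=\operatorname{dist}(i,j)/2$. Define
$$z_v=\max\{x-\operatorname{dist}(v,i),\ x'-\operatorname{dist}(v,j)\}.$$
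For every arc $v\to w$ we have $z_v\ge z_w-1$, so $z\in Z(P)$. Also $z_i\ge x$ and $z_j\ge x'$. If the second term attains the maximum at $v$, then
$$d_{z,n-1}(i,v)\ge\operatorname{dist}(i,v)+\operatorname{dist}(v,j)+x-x'\ge x+x' .$$
If the first term attains it, then $d_{z,n-1}(j,v)\ge x+x'$ in the same way. Thus $\kappa(P)\ge x+x'$. $\square$

**Corollary 2.** *(i) Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be weakly irreducible, and let $\delta R$ be its smallest positive off-diagonal entry. With the shift $R/2$,*
$$\Delta_{k+n-1}\le(1-c_0\delta^{G})\Delta_k .$$

*(ii) Let $\mathcal A$ be index-cyclic symmetric positive and $\delta=\underline a/R$. With the shift $R/2$,*
$$\Delta_{k+n-1}\le(1-c_0\delta^{n-1})\Delta_k .$$
*With any shift allowed in Theorem 2,*
$$\Delta_{k+1}\le\Big(1-\frac{\min\{\delta^n,\varepsilon_0/R\}}{2(m-1)}\Big)\Delta_k .$$

**Proof.** If $\delta=1$, all row sums equal $R$ and there is nothing to prove. Otherwise, combine Theorem 5 with (9). For the last inequality, use (8) together with $\kappa_1(P)\le n$, $a_*+\gamma>\varepsilon_0$ and $\gamma\le R$. $\square$

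## 4. Examples

The tensors in Theorem 4 use both freedoms in Definition 4: a preliminary scaling, and entries outside $P$. The next two examples need no scaling and have no off-diagonal entries outside $P$. They show that the exponents $G$ and $n-1$ in Corollary 2 are optimal in terms of the actual smallest entry. All estimates are derived analytically.

In both examples, $n\ge3$, $K\ge2$ and $\rho=\rho(\mathcal A)$. Both tensors have $a_*=0$, so the admissible shifts are exactly the nonnegative ones.

**Example 1.** Let $\mathcal A$ have the following nonzero entries:

- $1$ at $(t;1,\dots,1,t+1)$ for $1\le t\le n-2$, and at $(n-2;1,\dots,1,n)$;
- $1$ at $(n-1;1,\dots,1)$, and $2$ at $(n;1,\dots,1)$;
- $K$ at the diagonal positions with heads $n-1$ and $n$.

Its off-diagonal support $P$ is connected and does not depend on $K$. We have $R=K+2$ and $\delta=1/(K+2)$.

Take $u$ from Theorem 1 with $u_1=1$. The last two rows give
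$$\rho-K=1/u_{n-1}>0,\qquad u_n=2u_{n-1}. \tag{17}$$
The other rows give $u_{t+1}=(\rho u_t)^p$ for $t<n-2$, and $\rho u_{n-2}=(1+2^{1/p})u_{n-1}^{1/p}$. Hence $\rho u_{n-1}\ge3^{-p}\rho^G$, and
$$1-\frac K\rho=\frac1{\rho u_{n-1}}\le3^pK^{-G}.$$

For arbitrary shifts $\gamma_k\ge0$, recursion (3) gives the identity
$$2y_{n-1}^{(k)}-y_n^{(k)}=\prod_{t<k}(K+\gamma_t).$$
By (4), there is therefore a constant $c>0$, depending only on $\mathcal A$, such that
$$\Delta_k\ge r_n^{(k)}-r_{n-1}^{(k)}=\frac{y_1^{(k)}\big(2y_{n-1}^{(k)}-y_n^{(k)}\big)}{y_{n-1}^{(k)}\,y_n^{(k)}}\ge c\prod_{t<k}\frac{K+\gamma_t}{\rho+\gamma_t}\ge c\Big(\frac K\rho\Big)^k . \tag{18}$$
Consequently,
$$\liminf_{k\to\infty}\Delta_k^{1/k}\ge1-3^pK^{-G}. \tag{19}$$

For the shift $R/2$, inequality (9) bounds the left side of (19) by $1-c_0(K+2)^{-\kappa(P)}/(n-1)$. Letting $K\to\infty$ gives $\kappa(P)\ge G$. This completes the proof of Theorem 5(i).

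For fixed $m\ge3$, (19) shows that the convergence factor can be doubly exponentially close to $1$ as $n$ grows, even when all entries lie in $\{0,1,2\}$. For instance, take $m=3$, $n=10$ and $K=2$. The tensor has 13 nonzero entries and $G=511$. Under every admissible sequence of shifts, its asymptotic convergence factor is at least
$$1-9\cdot2^{-511}>1-10^{-152}.$$

**Example 2.** Keep the last two rows of Example 1. Let the nonzero entries in the other rows be

- $1$ at $(t;t+1,\dots,t+1)$ for $1\le t\le n-2$, and at $(n-2;n,\dots,n)$;
- $1$ at $(t;1,\dots,1)$ for $2\le t\le n-2$.

Let $P$ be the off-diagonal support. Every arc of $\Gamma(P)$ lies on a directed cycle, and the positions along such a cycle form a chain. Every index other than $1$ has an arc to $1$. Thus $\mathcal A$ is index-cyclic symmetric positive, with $\underline a/R=1/(K+2)$.

Since $\operatorname{dist}(n-1,n)=\operatorname{dist}(n,n-1)=n-1$, Theorem 5(iv) gives $\kappa(P)\ge n-1$. This completes the proof of Theorem 5(ii).

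The tensors themselves also attain this exponent. Relations (17) and (18) remain valid. For $t<n-2$, induction gives
$$u_{t+1}\ge\rho u_t-1\ge(\rho-1)u_t\ge1 ,$$
and row $n-2$ gives $3u_{n-1}\ge(\rho-1)u_{n-2}$. Hence $\rho u_{n-1}\ge(K-1)^{n-1}/3$. For all shifts $\gamma_k\ge0$, we conclude that
$$\liminf_{k\to\infty}\Delta_k^{1/k}\ge1-3(K-1)^{-(n-1)}.$$

## 5. Conclusions

Formula (2) gives the exact worst-case exponent of the diagonal similarity algorithm on every class $\mathcal T(P,\delta)$, and these classes cover all weakly irreducible nonnegative tensors. The largest exponent is $1+(m-1)+\dots+(m-1)^{n-2}$. Index-cyclic structure reduces it to $n-1$, and symmetry reduces it to at most $m/2$ times the diameter. The shift $R/2$ is optimal among nonnegative shift sequences in the worst case, up to a factor depending only on $P$. This answers the question about shifts in [15] in the worst-case sense, although a tuned shift may still help on a particular tensor.

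Three questions remain open. We have not determined the best constant in place of $c_0$. We do not know whether $\kappa(P)$ can be computed in polynomial time in general. Finally, the tensors in Theorem 4(ii) have up to $n$ nonzero entries outside $P$. If the off-diagonal support is required to equal $P$, the exponent may be smaller for some patterns, although Examples 1 and 2 show that the two extremal values are unchanged.

## References

1. Qi, L. Eigenvalues of a real supersymmetric tensor. *J. Symb. Comput.* **2005**, *40*, 1302–1324.
2. Lim, L.-H. Singular values and eigenvalues of tensors: A variational approach. In *Proceedings of the 1st IEEE International Workshop on Computational Advances in Multi-Sensor Adaptive Processing*, 2005; pp. 129–132.
3. Ng, M.; Qi, L.; Zhou, G. Finding the largest eigenvalue of a nonnegative tensor. *SIAM J. Matrix Anal. Appl.* **2009**, *31*, 1090–1099.
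4. Liu, Y.; Zhou, G.; Ibrahim, N.F. An always convergent algorithm for the largest eigenvalue of an irreducible nonnegative tensor. *J. Comput. Appl. Math.* **2010**, *235*, 286–292.
5. Yang, Y.; Yang, Q.; Li, Y. An algorithm to find the spectral radius of nonnegative tensors and its convergence analysis. arXiv:1102.2668, 2011.
6. Zhang, L.; Qi, L. Linear convergence of an algorithm for computing the largest eigenvalue of a nonnegative tensor. *Numer. Linear Algebra Appl.* **2012**, *19*, 830–841.
7. Zhang, L.; Qi, L.; Xu, Y. Linear convergence of the LZI algorithm for weakly positive tensors. *J. Comput. Math.* **2012**, *30*, 24–33.
8. Zhang, J.; Bu, C. An iterative method for finding the spectral radius of an irreducible nonnegative tensor. *Comput. Appl. Math.* **2021**, *40*.
9. Friedland, S.; Gaubert, S.; Han, L. Perron–Frobenius theorem for nonnegative multilinear forms and extensions. *Linear Algebra Appl.* **2013**, *438*, 738–749.
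10. Hu, S.; Huang, Z.; Qi, L. Strictly nonnegative tensors and nonnegative tensor partition. *Sci. China Math.* **2014**, *57*, 181–195.
11. Lins, B. Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098, 2022.
12. Lv, H.; Chen, M. Algorithm and linear convergence of the $H$-spectral radius of weakly irreducible quasi-positive tensors. *Open Math.* **2025**, doi:10.1515/math-2025-0194.
13. Lv, H.; Chen, M. Linear convergence of the NQZ algorithm for finding the $H$-spectral radius of nonnegative tensors. *PLoS ONE* **2026**, *21*, e0338496.
14. Coles, S.; Pavlov, R. Spectral gaps and mixing rates of primitive matrices. arXiv:2611.10951, 2026.
15. Wang, X.; Lyu, H. A linearly convergent algorithm for the $H$-spectral radius of index-cyclic symmetric positive tensors. MDPI, published 18 June 2026.
16. Shao, J. A general product of tensors with applications. *Linear Algebra Appl.* **2013**, *439*, 2350–2366.
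17. Friedland, S.; Gaubert, S. Spectral inequalities for nonnegative tensors and their tropical analogues. arXiv:1804.00204, 2018.
18. Freidlin, M.I.; Wentzell, A.D. *Random Perturbations of Dynamical Systems*, 3rd ed.; Springer: Berlin, Germany, 2012.
19. Seneta, E. *Non-negative Matrices and Markov Chains*, 2nd ed.; Springer: New York, NY, USA, 1981.
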